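# Lower bounds for verifying strong structural controllability of time-varying systems on horizon n − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether every discrete-time, time-varying linear system with a given nonzero pattern is controllable in $T$ steps can be verified in time $O(s)$ if $T\ge n$, and in time $O(Ts)$ otherwise. Here $n$ is the number of states and $s$ is the size of the pattern. We prove that every deterministic word-RAM computation in quadratic time and linear memory reduces, in quasilinear time, to the case $T=n-1$. An $O(s^{2-\varepsilon})$ test for this horizon would therefore speed up all such computations, including exhaustive search for circuit satisfiability. Unconditionally, no deterministic test runs in time $O(s^{2-\varepsilon})$ with working memory $O(s^{1-\varepsilon})$. With only two inputs, horizon $n-1$ is still as hard as finding a triangle in a graph with $\Theta(\sqrt s)$ vertices. For $r$ dedicated inputs the same results hold at $T=n-r$, while all longer horizons take linear time.

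## I. Introduction

A pair of structural matrices $\mathcal A\in\{0,*\}^{n\times n}$, $\mathcal B\in\{0,*\}^{n\times r}$ is *strong structurally controllable on horizon $T$* if the system

$$x(t+1)=A(t)x(t)+B(t)u(t)\tag{1}$$

can be steered from any state at time $0$ to any state at time $T$, whenever the nonzero entries of all $A(t)$ and $B(t)$ are exactly at the $*$-entries of $\mathcal A$ and $\mathcal B$. The entries may be real or complex. The *size* of the pair is $s=n+r+\nu$, where $\nu$ counts the $*$-entries.

The time-invariant notion goes back to Mayeda and Yamada [1]. Weber, Reissig and Svaricek [2] verify it in time $O(s)$. They point out that their algorithm also serves for time-varying systems, by way of an auxiliary time-invariant system. For (1), that system is provided by [3]. If $T\ge n$, it is the given pair itself. If $T<n$, it has $nT$ states, and the test takes time $O(Ts)$. Hardness results are known for the design of inputs [4], and for design under a horizon constraint in the weak structural setting [5]. We know of no earlier superlinear lower bound for the verification problem above.

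In this paper, we show that the cost of the larger auxiliary system is inherent as soon as the horizon drops below $n$, in the following three senses.

- Up to polylogarithmic factors, horizon $n-1$ is as hard as any deterministic computation in quadratic time and linear memory (Theorem IV.1).
- No deterministic test for this horizon has both running time $O(s^{2-\varepsilon})$ and working memory $O(s^{1-\varepsilon})$ (Corollary IV.3).
- A linear-time test for horizon $n-1$ and two inputs would detect triangles in $N$-vertex graphs in time $O(N^2)$ (Theorem V.1).

Neither the horizon nor the number two can be improved, since the cases $T\ge n$ and $r\le1$ take linear time.

Short horizons are of interest because $r$ inputs may control a system in as few as $n/r$ steps. One could hope for a test whose cost grows gradually with $n-T$. The results above show that the first step below $n$ already brings the full difficulty. Several hypotheses customarily used for such bounds, including the strong exponential time hypothesis, were refuted in 2026; see [6], [7]. Nothing below depends on them.

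Some ingredients are borrowed. Periodic formulas have long been used to encode space-bounded computation [8]. The simulation of random access by cyclic circuits is due to Heath, Kolesnikov and Ostrovsky [9] and Heath [10], and Section IV-D proves a version of it. Section V adapts the reduction from triangles to path lengths of Potechin and Shallit [11]. The new step is to realize these computations in a pattern that lacks only one step to reach horizon $n$. This restriction is severe, and Sections IV-B, IV-C and V show how to meet it.

Section II fixes notation, and Section III reviews the criterion from [3]. The main result is stated and proved in Section IV. Section V treats two inputs.

## II. Notation and terminology

We write $[a;b]$ for $\{a,a+1,\dots,b\}$. As in [2], $\operatorname{NZR}(j)$ is the set of rows in which column $j$ of $(\mathcal A,\mathcal B)$ has a $*$-entry. We identify a column with this set. The inputs are *dedicated* if the columns of $\mathcal B$ are distinct singletons. Pairs are given in compressed column storage.

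Programs run on a deterministic word RAM with the usual arithmetic and bitwise instructions. The word length is logarithmic in the size parameter at hand. A program *uses $N$ cells* if it accesses only addresses below $N$. When we bound *working memory*, the input is read-only, the output is write-only, and only the remaining cells are counted. The symbol $\tilde O$ hides polylogarithmic factors.

## III. Review of the criterion

Fix a pair $(\mathcal A,\mathcal B)$ and a horizon $T\ge1$. A *node* is an element of $[1;n]\times[1;T]$. The *state constraints* and the *input constraints* are the sets

$$E(j,t)=\{(j,t+1)\}\cup\big(\operatorname{NZR}(j)\times\{t\}\big),\qquad j\in[1;n],\ t\in[1;T-1],$$

$$E(j,t)=\operatorname{NZR}(j)\times\{t\},\qquad j\in[n+1;n+r],\ t\in[1;T],$$

respectively. Borrowing a term from coding theory, we call a set $W$ of nodes a *stopping set* if no constraint contains exactly one node of $W$. We write $W_t=\{i\mid(i,t)\in W\}$.

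**Theorem III.1** ([3, Th. III.5]).

(i) The pair is strong structurally controllable on horizon $T$ if and only if it has no nonempty stopping set.

(ii) For $T\ge n$, this holds if and only if every time-invariant system with the given pattern is controllable.

Statement (i) is condition $(G_2)$ of [3], with the block rows of the matrix $\mathcal K$ used there numbered in reverse order. Thus $t$ counts steps back from the final time.

The constraints have total size $O(Ts)$, so the algorithm of [2] verifies (i) in time $O(Ts)$. It verifies (ii) in time $O(s)$. If $r\le1$ and $T<n$, then $rT<n$ and the answer is negative.

**Example III.2.** Let $\mathcal A$ have the columns $\emptyset,\{1\},\{2\}$, and let $\mathcal B$ have the columns $\{2,3\},\{1,2,3\}$. For $T=2$, the sets $W_1=\{1,2,3\}$ and $W_2=\{2,3\}$ form a stopping set. Indeed, let the nonzero entries of $A(t)$ equal $1$, and let

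$$B(0)=\begin{pmatrix}0&1\\1&1\\-1&-1\end{pmatrix},\qquad B(1)=\begin{pmatrix}0&1\\1&1\\-1&-2\end{pmatrix}.$$

Then the sum of the entries of $x(2)$ does not depend on the input.

The following lemma relates general inputs to dedicated ones.

**Lemma III.3.** Let $\mathcal A'=\begin{pmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{pmatrix}$ be square, with arbitrary patterns $\mathcal C$ and $\mathcal D$. Let $\mathcal B'$ have the columns $\{n+1\},\dots,\{n+r\}$. Then $(\mathcal A',\mathcal B')$ is strong structurally controllable on horizon $T+1$ if and only if $(\mathcal A,\mathcal B)$ is so on horizon $T$.

*Proof.* The input constraints of $(\mathcal A',\mathcal B')$ say that a stopping set contains no node $(i,t)$ with $i>n$. Delete these nodes from the state constraints. What remains are the constraints of $(\mathcal A,\mathcal B)$ on horizon $T$, together with the sets

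$$\{(j,T+1)\}\cup(\operatorname{NZR}(j)\times\{T\}),\qquad j\le n.$$

By the latter, a nonempty stopping set of $(\mathcal A',\mathcal B')$ stays nonempty when restricted to $t\le T$. Conversely, a stopping set $W$ of $(\mathcal A,\mathcal B)$ extends by adding $(j,T+1)$ whenever $j\le n$ and $\operatorname{NZR}(j)$ meets $W_T$. ∎

Up to renumbering the states, every pair with dedicated inputs and at least one state without an input has the form $(\mathcal A',\mathcal B')$. So for $n$ states and $r$ dedicated inputs, all horizons $T>n-r$ can be verified in linear time.

## IV. The main result

We state the result in Section IV-A. Section IV-B introduces the patterns used throughout. Section IV-C encodes Horn programs in such patterns, and Section IV-D encodes machines in Horn programs. The proofs are completed in Section IV-E.

### A. Main result

**Theorem IV.1.** For every program $\mathcal M$ there is an algorithm with the following properties. Given $N$ and an input $y$ of at most $N$ words, it writes a pair $(\mathcal A,\mathcal B)$ of size $\tilde O(N)$, in time $\tilde O(N)$ and with polylogarithmic working memory. If $\mathcal M$ halts on $y$ within $N^2$ steps and uses $N$ cells, then

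$$\mathcal M\text{ accepts }y\iff(\mathcal A,\mathcal B)\text{ is strong structurally controllable on horizon }n-1 .$$

The pair is always strong structurally controllable on horizon $n$, and $\mathcal A$ is strictly upper triangular.

**Corollary IV.2.** Suppose that horizon $n-1$ can be verified in time $O(s^{2-\varepsilon})$, where $0<\varepsilon\le1$. Then every problem decidable in time $O(N^2)$ with $O(N)$ cells is decidable in time $\tilde O(N^{2-\varepsilon})$. Moreover, satisfiability of Boolean circuits with $k$ inputs and $\ell\ge k$ gates is decidable in time $2^{(1-\varepsilon/2)k}\ell^{O(1)}$.

The first conclusion covers, for instance, edit distance and the orthogonal vectors problem.

**Corollary IV.3.** For no $\varepsilon>0$ does a deterministic program verify horizon $n-1$ in time $O(s^{2-\varepsilon})$ with working memory $O(s^{1-\varepsilon})$.

The reduction and both corollaries also hold for dedicated inputs, with the horizons $n-r$ and $n-r+1$ in place of $n-1$ and $n$.

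### B. Chain pairs

Let $n\ge3h$ be a multiple of $h$, and let $g=n-h$. We call $(\mathcal A,\mathcal B)$ a *chain pair* if the following hold.

- (C1) $\operatorname{NZR}(1)=\emptyset$, and $j-1\in\operatorname{NZR}(j)\subseteq[1;j-1]$ for $j\in[2;n]$.
- (C2) $\operatorname{NZR}(j)=\{j-1\}$ for $j\in[2;h]\cup[g+1;n]$.
- (C3) The sets $\{g,n\}$ and $\{h,g,n\}$ are columns of $\mathcal B$.

A state $j$ with $\operatorname{NZR}(j)=\{j-1\}$ is called *plain*. For a plain state, the constraint $E(j,t)$ says

$$j-1\in W_t\iff j\in W_{t+1}.\tag{2}$$

**Lemma IV.4.** Every chain pair is strong structurally controllable on horizon $n$. On horizon $T=n-1$, every nonempty stopping set $W$ has the following properties.

(a) If $j\in W_{t+1}$, then $\operatorname{NZR}(j)$ meets $W_t$.

(b) $\min W_t=t$ for all $t\in[1;T]$.

(c) If $h$ does not divide $t$, then $g,n\notin W_t$.

(d) $W_t\cap[1;h]\subseteq\{t\}$ for all $t$.

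*Proof.* Let the horizon $T$ be arbitrary at first. Property (a) follows from $E(j,t)$, and it implies $W_1\ne\emptyset$.

Suppose that $W_t\neq\emptyset$, and let $i=\min W_t$. The column $\{g,n\}$ shows that $i<n$. By (C1), $\operatorname{NZR}(i+1)\cap W_t=\{i\}$. So if $t<T$, then $i+1\in W_{t+1}$, and by (a) this is the least element of $W_{t+1}$. Hence

$$\min W_t=\min W_1+t-1<n\qquad\text{for all }t\in[1;T].$$

This is impossible for $T=n$, and it yields (b) for $T=n-1$.

By (C3), $g\in W_t$ if and only if $n\in W_t$. For $t<g$, (C2) and (2) show that $g\in W_t$ if and only if $n\in W_{t+h}$. So membership of $g$ is unchanged when $t<g$ is replaced by $t+h$. If $h$ does not divide $t$, repeating this step leads to a time greater than $g$. At such a time $g$ is absent by (b). This proves (c).

For $t<h$, the column $\{h,g,n\}$ and (c) give $h\notin W_t$. Now let $i\in W_t\cap[1;h]$. Then $t\le i$ by (b), and $h\in W_{t+h-i}$ by (2). Therefore $t=i$. ∎

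Thus a nonempty stopping set contains a pulse $(t,t)$ that visits one state per step. Within $[1;h]$ there is nothing else, so the pulse can serve as a clock.

When constructing stopping sets on horizon $n-1$, we use on the states $[g;n]$ the nodes

$$Z=\{(i,t)\mid i\in[g;n],\ t\le\min\{i,n-1\},\ h\text{ divides }i-t\}.$$

The set $Z$ satisfies (2) for $j\in[g+1;n]$. Both $g$ and $n$ lie in $Z_t$ if $t\in\{h,2h,\dots,g\}$, and neither does otherwise.

### C. From Horn programs to structural matrices

A *Horn program* has variables $1,\dots,v$ and a list of rules $(Q,Q',k)$, where $Q,Q'\subseteq[1;v]$ and $k\in[2;v]\setminus Q$. Its *length* is $\ell=v+\sum(1+|Q|+|Q'|)$, summed over the rules.

The program defines sets $F_0,F_1,\dots$ of variables, one for each *stage*. We put $F_0=\emptyset$. For $a\ge1$, $F_a$ is the least set such that

- $1\in F_a$ if $a=1$, and
- $k\in F_a$ whenever some rule $(Q,Q',k)$ has $Q\subseteq F_a$ and $Q'\subseteq F_{a-1}$.

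Note that $1\in F_a$ only for $a=1$. The rules may depend on each other cyclically.

**Proposition IV.5.** Given a Horn program and $N\ge1$, one can write a chain pair of size $O(N+\ell)$ that is strong structurally controllable on horizon $n-1$ if and only if $v\in F_N$. This takes time $O(N+\ell)$ and a constant number of working cells.

The idea is to evaluate stage $a$ at the odd time $2a-1$. At even times the rules are switched off. The variables are stored in even-numbered states, so the pulse passes them unharmed.

*Proof.* Let $h$ be the least multiple of $4$ with $h\ge\max\{2N,8v+4\}$, and let $n=4h$. Put $\operatorname{NZR}(1)=\emptyset$ and, for $j\in[2;n]$,

$$\operatorname{NZR}(j)=\begin{cases}[1;j-1],& j\in\{h+1,\,h+2,\,2h+1,\,3h\},\\ [j-5;j-1],& j\in[h+5;2h]\text{ and }j\equiv1\text{ or }2\pmod4,\\ \{j-1\},&\text{otherwise.}\end{cases}$$

The *buffers* are the states in $[h+1;2h]$ that are congruent to $1$ modulo $4$, together with all states in $[2h+1;3h-1]$. The other states in $[h+1;2h]$ form *lines* $p,p+1,p+2$ with $p\equiv2\pmod4$. By (2), every stopping set satisfies

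$$p\in W_t\iff p+2\in W_{t+2}\qquad(t+2\le n-1)\tag{3}$$

for each line. Variable $k$ is assigned two lines, whose first states form the set $U_k$ and whose last states form the set $U'_k$:

$$U_k=\{h+8k-6,\ h+8k-2\},\qquad U'_k=\{h+8k-4,\ h+8k\}.$$

The line starting at $2h-2$ is assigned to no variable. Let $\Gamma=\{2h-2,2h,3h,4h\}$. The columns of $\mathcal B$ are

1. $\{3h,4h\}$, $\{h,3h,4h\}$ and $\Gamma$;
2. $\Gamma\cup\{2a-1\mid a\in[2;N]\}\cup\{p\}$, for each $p\in U_1$;
3. $\Gamma\cup\bigcup_{q\in Q}U_q\cup\bigcup_{q\in Q'}U'_q\cup\{p\}$, for each rule $(Q,Q',k)$ and each $p\in U_k$;
4. $\Gamma\cup\{2N-1\}\cup U_v$.

This is a chain pair, and the bounds on size, time and memory are immediate. Let $T=n-1$.

*The case $v\in F_N$.* Suppose that $W$ is a nonempty stopping set, and let $t$ be odd. By Lemma IV.4(c), $3h,4h\notin W_t$. The column $\Gamma$ then shows that $2h-2$ and $2h$ are either both in $W_t$ or both absent. For $t>2h$ they are absent by Lemma IV.4(b). Downward induction using (3) gives $\Gamma\cap W_t=\emptyset$ for all odd $t$.

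We claim that for $a\in[1;N]$,

$$k\in F_a\ \Longrightarrow\ U_k\cap W_{2a-1}=\emptyset .$$

We use induction on $a$ and on the derivation of $k$. For $k=1$ we have $a=1$, and the claim follows from the columns of type 2 and Lemma IV.4(d).

Now let $k$ be derived by a rule $(Q,Q',k)$. By induction, $W_{2a-1}$ misses $U_q$ for $q\in Q$. By induction and (3), it misses $U'_q$ for $q\in Q'$. The two columns of this rule can therefore meet $W_{2a-1}$ only in their respective states $p$. Hence both states of $U_k$ are absent, which proves the claim.

By the claim and Lemma IV.4(b), the column of type 4 meets $W_{2N-1}$ exactly in the state $2N-1$. This is a contradiction.

*The case $v\notin F_N$.* Let $W$ consist of $Z$ and the following nodes:

- $(t,t)$, for $t\in[1;T]$;
- $(i,t)$, for buffers $i$ and $t\le i$;
- $(i,t)$, for $i\in[2h-2;2h]$ and $t\le i$ with $i-t$ even;
- $(p+d,\,2a-1+d)$, for $a\in[0;N]$, $k\notin F_a$, $p\in U_k$ and $d\in[0;2]$, provided that $2a-1+d\ge1$.

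Every node $(i,t)\in W$ satisfies $t\le i$. We show that $W$ is a stopping set.

Consider first a state constraint $E(j,t)$. It misses $W$ if $t\ge j$. If $t=j-1$, it contains $(j,j)$ and $(j-1,j-1)$. So let $t\le j-2$.

If $j$ is plain, then $j-1$ and $j$ lie together in $[1;h]$, in one line, in $[2h+1;3h-1]$, or in $[3h;4h]$. In each case (2) holds by the definition of $W$.

If $j$ is not plain, then $j$ or $j-1$ is a buffer, so $(j,t+1)$ or $(j-1,t)$ lies in $W$. If $t\in\operatorname{NZR}(j)$, then $(t,t)$ is a second node of $W$ in the constraint. Otherwise $t<j-5$ and $\operatorname{NZR}(j)=[j-5;j-1]$. Then $j-4$ or $j-5$ is a buffer, and it provides the second node.

Consider next the input constraints. If $t\in\{h,2h,3h\}$, every column of $\mathcal B$ contains the elements $3h$ and $4h$ of $W_t$. For all other $t$, none of $h,3h,4h$ lies in $W_t$, which settles the first two columns.

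The remaining columns contain $\Gamma$ and are subsets of $[1;2h]\cup\{3h,4h\}$. So they miss $W_t$ if $t>2h$. If $t<2h$ is even, they contain the elements $2h-2$ and $2h$ of $W_t$.

It remains to treat odd times $t=2a-1<2h$. Here $W_t$ misses $\Gamma$ and meets $[1;h]$ in $\{t\}\cap[1;h]$. It contains $U_k$ if $a\le N$ and $k\notin F_a$, and it misses $U_k$ otherwise. It contains $U'_k$ if $a\le N+1$ and $k\notin F_{a-1}$, and it misses $U'_k$ otherwise. Consequently:

- A column of type 2 meets $W_t$ in $\{t,p\}$ if $a\in[2;N]$, and misses it otherwise.
- Consider a column of type 3. If one of its sets $U_q$ or $U'_q$ meets $W_t$, it does so in two states. If none does, then $a>N$, or the rule applies and $k\in F_a$. In both cases $p\notin W_t$.
- The column of type 4 meets $W_t$ in three states if $a=N$, and in zero or two states otherwise.

Thus $W$ is a nonempty stopping set. ∎

### D. From machines to Horn programs

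The next proposition uses the idea of [9], [10]: memory in which each record is read at most once can be served by a cyclic routing network. We give a full proof because we need to iterate the simulation and to generate it with little memory.

**Proposition IV.6.** For every program $\mathcal M$ there is an algorithm with the following properties. Given a power of two $N$ and an input $y$ of at most $N$ words, it writes a Horn program of length $\tilde O(N)$, in time $\tilde O(N)$ and with polylogarithmic working memory. If $\mathcal M$ halts on $y$ within $N^2$ steps and uses $N$ cells, then $\mathcal M$ accepts $y$ if and only if $v\in F_N$.

*Proof.* We may assume that every step of $\mathcal M$ reads one cell and writes it back, possibly changed, and that $\mathcal M$ idles after halting. The address is a function of the *control state*, which consists of the registers and the program counter. The new control state and the written word are functions of the old control state and the word read. These functions have circuits that can be built in polylogarithmic time. Each stage will simulate $N$ steps.

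*1) Slots and transfers.* A *slot* has two variables for each bit position, one for each value. It is *empty* if none of them holds. It *contains* a bit string if exactly the corresponding variables hold.

A *transfer* consists of source slots, a target slot and a partial function $f$. The function is given by a circuit of NAND gates, which also computes a flag telling whether $f$ is defined. We arrange that every source bit has a path to the flag gate.

To translate a transfer into rules, introduce two variables for each gate, and one rule for each gate and each pair of argument values. Further rules copy the output bits to the target, with the true value of the flag as an additional premise. Constants are produced by rules without premises.

Call a transfer *enabled* if all its sources are nonempty and $f$ is defined on their contents. An enabled transfer writes the value of $f$ to its target. Any other transfer writes nothing.

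We shall prescribe for each slot either a content or that it stays empty. Given the input slots of a stage, the rules produce exactly this prescription if two conditions hold:

- (α) Every enabled transfer writes the prescribed content of its target.
- (β) The nonempty slots can be ordered so that each one, other than an input slot, is the target of an enabled transfer from earlier slots.

Indeed, by (α) the prescription, together with the induced gate values, is closed under the rules. By (β) all of it is derivable.

*2) Records that are read at most once.* Let $N=2^\sigma$, and let $m=2^\mu$ be the least power of two with $m\ge2N(\sigma+2)$. A stage has $m$ numbered slots called *records*. A record holds a word or two record numbers.

The memory is represented by a complete binary tree of records of depth $\sigma$, with the memory words at the leaves. The first $2N-1$ records form the initial tree. Its inner records are constants. Its leaves and the control state are the *input slots* of the stage.

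An *access* to an address makes $\sigma+1$ *requests* for records, descending from the root to the leaf. Each request after the first is computed from the address and the preceding answer. The access then writes $\sigma+1$ fresh records, whose numbers are fixed in advance. They form a copy of the path, with the updated leaf and with the old pointers to the siblings. The copy of the root is the root for the next access.

After every access, the current tree consists of records that have been written but not yet requested. Hence no record is requested twice.

A stage performs $2N$ accesses. The first $N$ simulate steps of $\mathcal M$. The last $N$ read the addresses $0,\dots,N-1$ and place the results in *output slots*. A further output slot receives the control state. This needs at most $m$ records and $m$ requests. Apart from answering the requests, it is done by $O(m)$ transfers with circuits of polylogarithmic size.

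*3) Answering the requests.* A request is a string of $\mu$ bits. For each bit string $\pi$ with $|\pi|\le\mu$, introduce slots $X_{\pi,i}$ for $0\le i<2^{\mu-|\pi|}$. We prescribe that the requests beginning with $\pi$ occupy $X_{\pi,0},X_{\pi,1},\dots$ in their order of issue. They fit because they are distinct. For the empty string $\pi$, these slots are written directly by the transfers of step 2.

Let $d=\mu-|\pi|\ge1$ and $b\in\{0,1\}$. The list for $\pi b$ is obtained from the list for $\pi$ as follows.

Counter slots $C_i$, $0\le i<2^d$, hold the number of requests in $X_{\pi,0},\dots,X_{\pi,i-1}$ that begin with $\pi b$. Here $C_0=0$, and $C_{i+1}$ is computed from $C_i$ and $X_{\pi,i}$. A counter stays empty if one of these sources does.

There are further slots $H_{\kappa,x}$ for $\kappa\in[0;d]$ and $0\le x<2^d$. If the request in $X_{\pi,i}$ begins with $\pi b$, it is copied to $H_{0,i}$ together with its *rank* $\rho$, the content of $C_i$. For $\kappa<d$, it passes from $H_{\kappa,x}$ to $H_{\kappa+1,x'}$, where $x'$ is $x$ with bit $\kappa$ replaced by bit $\kappa$ of $\rho$. Bit $0$ is the least significant. This takes two transfers per slot, of which at most one is enabled. The request arrives at $H_{d,\rho}$, and from there it is copied to $X_{\pi b,\rho}$.

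No two requests meet, by the usual packing argument for butterfly networks [12]. Suppose that requests from positions $i<i'$, with ranks $\rho<\rho'$, share a slot $H_{\kappa,x}$. Then $i$ and $i'$ agree in all bits from $\kappa$ on, so $i'-i<2^\kappa$. The ranks agree in their lowest $\kappa$ bits, so $\rho'-\rho\ge2^\kappa$. This contradicts $\rho'-\rho\le i'-i$.

For the answers, give each slot $X$ and $H$ a companion slot. If $|\pi|=\mu$ and $X_{\pi,0}$ is nonempty, its companion receives the record with number $\pi$. For every transfer that forwards a request, add one that copies the companion of its target to the companion of its source, under the same enabling condition. The answer then retraces the route of the request.

Since routes are disjoint, each slot is the target of at most one enabled transfer, and (α) holds. The route of a request and the counters it uses depend only on that request and on earlier ones. The requested record belongs to the initial tree or was written by an earlier access. Ordering the slots request by request therefore gives (β). In total there are $O(m\mu^2)$ slots and transfers.

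*4) Linking the stages.* Rules with the single premise $1$ write the initial configuration of $\mathcal M$ into the input slots. Rules of the form $(\emptyset,\{q\},k)$ copy the output slots of the preceding stage into the input slots. Only the former apply at stage $1$, and only the latter at later stages.

By induction, the output slots of stage $a$ contain the configuration after $aN$ steps. A last rule derives $v$ from the bit of the output control state that signals acceptance.

Finally, every variable is named by a tuple of indices: its kind, $|\pi|$, $b$, $\kappa$, a position below $m$, and an index within a slot or circuit. The product of their ranges is $\tilde O(N)$. We use these tuples as variable numbers, leaving some numbers unused. Nested loops over the indices then list all rules, with polylogarithmic memory and polylogarithmic time per rule. ∎

### E. Proof of the main result

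*Proof of Theorem IV.1.* Round $N$ up to a power of two, and apply Proposition IV.6 and then Proposition IV.5. The Horn program need not be stored, since the columns of $\mathcal B$ can be written rule by rule in a constant number of passes. Lemma IV.4 gives the assertion about horizon $n$. ∎

For dedicated inputs, apply Lemma III.3 with $\mathcal C=0$ and $\mathcal D=0$. The new pair has $n'=n+r$ states, and horizon $n-1$ becomes horizon $n=n'-r$. The two proofs below apply to it without change.

*Proof of Corollary IV.2.* The first assertion is immediate. For the second, exhaustive search takes $O(2^k\ell)$ steps and $O(\ell)$ cells. Apply Theorem IV.1 with $N=O(2^{k/2}\ell)$. ∎

*Proof of Corollary IV.3.* We use the standard diagonalization for random access machines; cf. [13]. On an input $y$ of $k$ bits, let the program $\mathcal U$ read from a prefix of $y$ the description of a program, including the constant in its word length. Then $\mathcal U$ simulates that program on $y$. It accepts exactly if the program rejects before the simulation has consumed $k^2$ steps or $k$ cells.

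The program $\mathcal U$ takes $O(k^2)$ steps and $O(k)$ cells. For each fixed simulated program, the overhead is polylogarithmic. Hence no program with time $O(k^{2-\eta})$ and working memory $O(k^{1-\eta})$, $\eta>0$, decides the language of $\mathcal U$. Such a program would err on all sufficiently long inputs that begin with its own description.

Now suppose that a test as in the corollary exists, where we may assume $\varepsilon\le1$. Run the reduction of Theorem IV.1 for $\mathcal U$ and $y$, with $N=O(k)$, and discard its output. After every $\lceil N^{\varepsilon/2}\rceil$ steps, save its working memory and the number of words written so far. This needs $\tilde O(N^{1-\varepsilon/2})$ cells.

Any word of the pair can now be recomputed from a saved state in time $\tilde O(N^{\varepsilon/2})$. Run the test, supplying its input in this way. This decides the language of $\mathcal U$ in time $\tilde O(k^{2-\varepsilon/2})$ with working memory $\tilde O(k^{1-\varepsilon/2})$, a contradiction. ∎

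## V. Systems with two inputs

Proposition IV.5 spends two inputs on every rule. We now show that the two columns in (C3) alone already make horizon $n-1$ hard, although the resulting bound is weaker.

**Theorem V.1.** Given a simple graph $G$ on the vertices $[1;N]$, one can construct in time $O(N^2)$ a chain pair with two inputs and of size $O(N^2)$ that is strong structurally controllable on horizon $n-1$ if and only if $G$ has no triangle. The same equivalence and bounds can be achieved by a pair with two dedicated inputs, on horizon $n-2$.

*Proof.* The second assertion follows from the first by Lemma III.3. For the first, let

$$L=2N^2+3,\quad h=16L,\quad e=24L,\quad z=30L,\quad g=2h,\quad n=3h,$$

and for $a\in[1;N]$ put

$$\alpha_a=h-3-2Na,\quad\beta_a=25L+a,\quad\gamma_a=27L+a,\quad\delta_a=z-2Na .$$

The columns of $\mathcal B$ are $\{g,n\}$ and $\{h,g,n\}$. We define $\mathcal A$ by arcs, where $i\to j$ means $i\in\operatorname{NZR}(j)$:

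1. the *chain arcs* $j-1\to j$, for $j\in[2;n]$;
2. $\alpha_a\to\beta_b$, $\beta_a\to\gamma_b$ and $\gamma_a\to\delta_b$, for every ordered pair $(a,b)$ of adjacent vertices of $G$;
3. $i\to e+1$, for $i\in[h;e]$;
4. $i\to g-1$, for $i\in[1;e]\setminus\{h-1\}$;
5. $i\to g$, for $i\in[2;e]\cup\{z,g-2\}$.

This is a chain pair of size $O(N^2)$. Put

$$P=\operatorname{NZR}(g)=[2;e]\cup\{z,g-2,g-1\}.$$

Let $R_t$ be the set of states $i<g$ reached from state $1$ by a path with exactly $t$ states. We first determine how $R_t$ meets $P$.

*Claim 1: $|R_t\cap P|\ge2$ for $t\in[2;g-2]\setminus\{h\}$.*

For $t\le e$, the set $R_t$ contains $t$, and it contains $g-1$ by an arc of type 4. By the arcs of type 3, each $i\in[e+1;g-1]$ lies in $R_t$ for all $t\in[h+i-e;i]$. Since $h+(g-1)-e\le e$, both $g-2$ and $g-1$ lie in $R_t$ for $t\in[e+1;g-2]$.

*Claim 2: $R_h\cap P=\{h,z\}$ if $G$ has a triangle, and $R_h\cap P=\{h\}$ otherwise.*

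Consider a path with $h$ states that starts at $1$ and ends in $P$. If it uses only chain arcs, it ends at $h$. Otherwise its first other arc leaves some state $i\le h-1$, which is the $i$-th state of the path.

This arc is not of type 3, since $i<h$. It is not of type 5, since the path ends below $g$. It is not of type 4 either, since then $i\le h-2$ and the path would continue beyond $g-1$. So it is an arc $\alpha_a\to\beta_b$. From $\alpha_a$ on, the path has exactly $3+2Na\le L$ arcs.

The four sets $[\beta_1;\beta_N]$, $[\gamma_1;\gamma_N]$, $[\delta_N;z]$ and $\{g-2,g-1\}$ are more than $L$ apart. The path therefore cannot pass from one to another along chain arcs. So it ends at $z$ and has the form

$$\alpha_a\to\beta_b\rightsquigarrow\beta_{b'}\to\gamma_c\rightsquigarrow\gamma_{c'}\to\delta_{a'}\rightsquigarrow z,$$

where $\rightsquigarrow$ denotes zero or more chain arcs. Counting arcs gives

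$$(b'-b)+(c'-c)=2N(a-a').$$

The left side lies in $[0;2N-2]$, so $a'=a$, $b'=b$ and $c'=c$. Thus $a,b,c$ form a triangle. Conversely, every triangle yields such a path. This proves Claim 2.

Suppose now that $G$ has no triangle and that $W$ is a nonempty stopping set on horizon $n-1$. By Lemma IV.4(a), each $i\in W_h\cap P$ is the end of a path with $h$ states that starts at some $i_0\in W_1$. Since $i\le2h-1$, we have $i_0\le h$, and hence $i_0=1$ by Lemma IV.4(d).

Claim 2 and Lemma IV.4(b) then give $W_h\cap P=\{h\}$. By Lemma IV.4(c), $g\notin W_{h+1}$. So $E(g,h)$ contains exactly one node of $W$, a contradiction.

Suppose instead that $G$ has a triangle, and let $W=Z\cup\{(i,t)\mid i\in R_t\}$. For $j<g$, we have $j\in R_{t+1}$ if and only if $\operatorname{NZR}(j)$ meets $R_t$. So $E(j,t)$ contains no node of $W$ or at least two. For $j>g$, the same follows from the definition of $Z$.

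The constraint $E(g,t)$ misses $W$ for $t=1$ and for $t\ge g$. For $t\in[2;g-2]$ it contains two nodes of $W$, by Claims 1 and 2. For $t=g-1$ it contains $(g-1,g-1)$ and $(g,g)$.

Finally, both columns of $\mathcal B$ contain the elements $g$ and $n$ of $W_t$ if $t\in\{h,g\}$, and they miss $W_t$ otherwise. So $W$ is a nonempty stopping set. ∎

Consequently, an $O(s^c)$ test for two inputs, with $c\ge1$, detects triangles in time $O(N^{2c})$. Any $c<9/8$ would beat the exponent that follows from the recently announced bound $9/4$ for matrix multiplication [14]. Any $c<3/2$ achieved by combinatorial means would give a truly subcubic combinatorial algorithm for triangle detection; see [15] for the present state of that problem.

Two questions are not settled here. For tests with linear or larger working memory, our quadratic bound is a reduction and not an unconditional statement. For a fixed number $r\ge2$ of inputs, we do not know whether a truly subquadratic test exists.
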